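# Rational feasibility with two quadratic inequalities is in NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis [1990] proved that a feasible system of linear inequalities and one quadratic inequality, with integer data, has a rational solution with polynomially many digits. With a second quadratic inequality, all solutions may be irrational. We show that if a rational solution exists, there is still one with polynomially many digits, so deciding whether one exists is **NP**-complete. With a third, the shortest rational solution can be exponentially long. More generally, for any fixed number of quadratic constraints, we determine exactly which combinations of equations, strict inequalities and weak inequalities (unrestricted, convex or concave) admit a polynomial bound.

## 1 Rational feasibility is NP-hard.

An instance of rational feasibility is a system of constraints on $\mathbf x\in\mathbb R^n$. It contains any number of linear inequalities, weak or strict, and $k\ge1$ quadratic constraints, each of the form

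$$f(\mathbf x)=0,\quad f(\mathbf x)\le0\quad\text{or}\quad f(\mathbf x)<0,\qquad\text{where } f(\mathbf x)=\mathbf x^TH\mathbf x+\mathbf c^T\mathbf x+f_0 .$$

The matrix $H$ is symmetric and may be zero. All data are integers, written out in full, and $L$ is their total length in binary digits. The question is whether the system has a solution in $\mathbb Q^n$.

A weak inequality is *convex* if $H$ is positive semidefinite and *concave* if $H$ is negative semidefinite. A *pattern* is a list of $k$ slots, each bearing one of five labels: equation, strict, weak, weak convex, weak concave. For a fixed pattern, RQL denotes the language of systems that have a rational solution and whose quadratic constraints fit the slots. We call a pattern *good* if at least one of the following holds.

(a) At most two slots are not strict, and at most one slot is an equation.

(b) The slots that are not strict are all weak convex, or are all weak concave.

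The purpose of this report is to show that the shortest rational solution obeys a polynomial bound precisely when the pattern is good. Sections 2 to 5 prove the bound $L^{O(k)}$ for good patterns. Section 6 proves an exponential lower bound for all others and ends with the formal statements.

Vavasis [1990] settled the case of a single weak inequality, where every feasible system has a rational solution. The system $x^2\le2$, $x^2\ge2$ shows that this fails for two, but does not say how long a rational solution must be when there is one. Del Pia, Dey and Molinaro [2017] extended Vavasis's theorem to integer variables, and noted that Pell equations rule out an integer version for two inequalities. Bienstock, Del Pia and Hildebrand [2023] proved that detecting rational solutions, or rational solutions of polynomial length, is **NP**-hard when the number of quadratic constraints is unbounded. They also remarked that the methods of Barvinok [1993] and Bienstock [2016] for few quadratic constraints do not cover two quadratic inequalities together with many linear ones.

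Small rational zeros of one quadratic equation, without order constraints, were found by Cassels [1955], Masser [1998] and Fukshansky [2004]. Safey El Din and Zhi [2010] bounded rational points of convex semialgebraic sets, polynomially when the dimension is fixed. We know of no earlier polynomial bound for two quadratic inequalities when the dimension and the number of linear inequalities are unrestricted.

We first check that RQL is **NP**-hard whenever some slot has a label other than weak convex. The result is essentially due to Sahni [1974], and we adapt the reduction in Vavasis [1990].

Given a boolean formula with at most three literals per clause, take variables $0\le y_i\le1$. Give the literals the values $y_i$ and $1-y_i$, and require the values in each clause to sum to at least 1. Put $f(\mathbf y)=\sum y_i(1-y_i)$. Fill the slot in question with $f=0$, $f\le0$ or $9f-2<0$, according to its label. Fill the other slots with the trivial constraints $0=0$, $0\le0$ or $-1<0$.

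A satisfying assignment is a rational solution. Conversely, in any solution $y_i(1-y_i)<2/9$, so no $y_i$ lies in $[1/3,2/3]$. Each clause has a literal of value at least $1/3$, hence more than $2/3$. Rounding therefore satisfies the formula.

## 2 NP membership when all constraints are strict

Our certificate is a rational solution. It is checked by substitution, so only its length is at issue.

Put $N=n+k$. Call a rational number, vector, polynomial or system *short* if it can be written out with $(LN^k)^{O(1)}$ digits, the hidden constant being absolute. Since $N\le L$, a short object has $L^{O(k)}$ digits. A bounded number of times we shall replace the system by a short one with $O(N)$ variables and $O(k)$ quadratic constraints. Anything short for the new system is short for the old one.

A *short flat* is a nonempty affine subspace defined by a short system of linear equations. By Edmonds [1967], we can solve these equations for some variables in terms of the others, with short coefficients. To *restrict* a system to the flat is to substitute these formulas, clear denominators, and delete the equations and weak inequalities that now vanish identically. Restriction preserves convexity and concavity, and short rational solutions of the restricted system give short rational solutions of the original. If the flat is a single point, that point is short, so we ignore this case.

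We need Theorem 1.2 of Grigoriev and Pasechnik [2005], applied to a sum of squares. Consider $k$ quadratic equations in $n$ variables whose integer coefficients have at most $\tau$ digits. The theorem says that each connected component of the real solution set contains a point

$$\boldsymbol\xi=(r_1(\theta),\dots,r_n(\theta))/r_0(\theta),$$

where $\theta$ is a real root of a polynomial $r$ prime to $r_0$. The polynomials $r,r_0,\dots,r_n$ have degree $(2n)^{O(k)}$ and integer coefficients of $\tau(2n)^{O(k)}$ digits.

If $\mathbf a$ is a short integer vector, then $\mathbf a^T\boldsymbol\xi$ is a root of the resultant of $r$ and $zr_0-\sum a_ir_i$, which is a short nonzero integer polynomial in $z$. Cauchy's root bound and the rational root theorem now give the following.

**(A)** *Each connected component of the real solution set of a short system of $O(k)$ quadratic equations in $O(N)$ variables contains a point $\boldsymbol\xi$ with this property. For every short integer vector $\mathbf a$, the number $|\mathbf a^T\boldsymbol\xi|$ is at most a short integer, and $\mathbf a^T\boldsymbol\xi$ is short if it is rational.*

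Statement (A) makes no allowance for inequalities. We claim that it nevertheless implies the following.

**(B)** *Suppose that a system consists of strict inequalities and at most one quadratic equation, and has a real solution. Then there are a short integer $R$ and a real solution $\bar{\mathbf x}$ such that $\|\bar{\mathbf x}\|_\infty\le R$, and $g(\bar{\mathbf x})\le-1/R$ for each inequality $g<0$ of the system.*

Introduce variables $t$ and $u$ with $t\ge0$ and $tu=1$. Replace each linear inequality $g<0$ by $g+t\le0$. Replace each quadratic inequality $g<0$ by $g+t+\sigma_g=0$ and $\sigma_g\ge0$, with a new variable $\sigma_g$. The result is a solvable system of $O(k)$ quadratic equations on a closed polyhedron $\Pi$.

Following Vavasis, choose a solution at which as many inequalities of $\Pi$ as possible are active. (The same device appears in Chapter 13 of Basu, Pollack and Roy [2006].) Add one more quadratic equation, stating that the squared slacks of these active inequalities sum to zero. Let $C$ be the connected component of the real solution set of all the equations that contains the chosen point.

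By our choice, no further inequality is active at any point of $C\cap\Pi$. Hence $C\cap\Pi$ is both open and closed in $C$, and so $C\subseteq\Pi$. By (A), some point of $C$ has all its coordinates bounded by a short integer $R$. At this point $t=1/u\ge1/R$, which proves (B).

We may enlarge $R$ so that it is at least 16 and at least the sum of the absolute values of the coefficients of each constraint. Every constraint function $g$ then satisfies

$$|g(\mathbf x)-g(\mathbf x')|\le4R^2\|\mathbf x-\mathbf x'\|_\infty\qquad\text{for }\|\mathbf x\|_\infty,\|\mathbf x'\|_\infty\le2R. \tag{1}$$

It follows that every point within distance $R^{-4}$ of $\bar{\mathbf x}$ satisfies all the strict inequalities. If there is no equation, we round the entries of $\bar{\mathbf x}$ to multiples of $R^{-4}$. Thus a system of strict inequalities with a real solution has a short rational solution.

## 3 NP membership when there is one equation

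In this section the system consists of strict inequalities and one equation $f=0$. We make two assumptions.

(i) The function $f$ has a rational zero $\mathbf x^*$ with $\nabla f(\mathbf x^*)\ne\mathbf 0$. This point need not satisfy the inequalities.

(ii) The system has a real solution $\hat{\mathbf x}$ with $\nabla f(\hat{\mathbf x})\neq\mathbf 0$.

We claim that the system has a short rational solution. The method is the classical one of projecting the quadric from one of its rational points.

Write $X=(1,\mathbf x)$ and $f(\mathbf x)=X^TFX$, with $F$ symmetric of order $n+1$. After doubling $f$, we may assume that $F$ has integer entries. The last $n$ entries of $FX$ form the vector $\nabla f(\mathbf x)/2$.

We use the following theorem of Cassels (see Cassels [1978], Chapter 6, Lemma 8.1). Suppose that an integral quadratic form in $r$ variables has a nontrivial rational zero, and let $h$ be the sum of the absolute values of its coefficients. Then it has a nontrivial integer zero whose entries are at most $(3h)^{(r-1)/2}$ in absolute value.

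Choose a nonsingular principal submatrix of $F$ whose order equals the rank of $F$. The corresponding coordinate subspace is a complement of $\ker F$. By (i), the component of $(1,\mathbf x^*)$ in this subspace is a nontrivial rational zero of the form. Cassels's theorem therefore gives a short integer vector $Z=(z_0,\mathbf z)$ in the subspace with

$$Z^TFZ=0,\qquad FZ\ne\mathbf 0 .$$

Put $\ell(\mathbf x)=Z^TFX$. This is a short affine function that is not identically zero.

Suppose first that $\ell$ vanishes at every real solution. Near $\hat{\mathbf x}$ the zeros of $f$ form a smooth hypersurface consisting of solutions. This hypersurface lies in the hyperplane $\ell=0$, so it is an open subset of that hyperplane. Hence $f$ vanishes on the whole hyperplane. We restrict to it and apply Section 2.

Otherwise, after replacing $Z$ by $-Z$ if necessary, some real solution has $\ell>0$. Add this strict inequality to the system. Take $\bar{\mathbf x}$ and $R$ from (B), with $R$ enlarged as in Section 2 and also $R\ge\|Z\|_\infty$. Obtain $\mathbf x'$ by rounding the entries of $\bar{\mathbf x}$ to multiples of $R^{-10}$. By (1),

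$$|f(\mathbf x')|\le4R^{-8},\qquad \ell(\mathbf x')\ge R^{-1}-4R^{-8}.$$

Hence the number $D=2\ell(\mathbf x')-z_0f(\mathbf x')$ is at least $R^{-1}$. Define the short rational vector

$$\mathbf x''=\mathbf x'+\frac{f(\mathbf x')}{D}\,(z_0\mathbf x'-\mathbf z).$$

Then $D\cdot(1,\mathbf x'')=2\ell(\mathbf x')\,(1,\mathbf x')-f(\mathbf x')Z$. Applying the quadratic form to both sides gives

$$D^2f(\mathbf x'')=4\ell(\mathbf x')^2f(\mathbf x')-4\ell(\mathbf x')^2f(\mathbf x')+f(\mathbf x')^2Z^TFZ=0 .$$

Moreover,

$$\|\mathbf x''-\bar{\mathbf x}\|_\infty\le R^{-10}+4R^{-8}\cdot R\cdot3R^2\le R^{-4},$$

so $\mathbf x''$ satisfies the strict inequalities. This proves the claim.

## 4 NP membership when at most two constraints are not strict

Let $\mathbf x^*$ be a rational solution, of any length. We begin with a preparation that will also be used in the next section. Restrict to the flat defined by the linear inequalities active at $\mathbf x^*$. Then make strict every inequality, linear or quadratic, that is slack at $\mathbf x^*$. The point $\mathbf x^*$ remains a solution, and no solutions are added. Every remaining constraint that is not strict is now one of the quadratic constraints, and it vanishes at $\mathbf x^*$.

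Assume that the pattern satisfies (a). If no such constraint remains, Section 2 applies.

Suppose that one remains. We may replace it by the corresponding equation $f_1=0$. If $\nabla f_1(\mathbf x^*)\ne\mathbf 0$, Section 3 applies. Otherwise $\mathbf x^*$ lies on the short flat $\nabla f_1=\mathbf 0$. The function $f_1$ is constant, hence zero, on this flat. We restrict to it and apply Section 2.

Suppose now that two remain. One of them is an inequality $f_2\le0$, and we may replace the other by an equation $f_1=0$. If $\nabla f_1(\mathbf x^*)=\mathbf 0$, we eliminate $f_1$ as above and are left with one constraint.

If the two gradients at $\mathbf x^*$ are linearly independent, there are real points arbitrarily close to $\mathbf x^*$ with $f_1=0$ and $f_2<0$. Such a point satisfies assumption (ii) of Section 3 for the system in which $f_2$ is made strict. The point $\mathbf x^*$ satisfies (i), so Section 3 applies.

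In the remaining case, $\nabla f_2(\mathbf x^*)=\lambda\nabla f_1(\mathbf x^*)$ for some $\lambda$. This multiplier is rational because $\mathbf x^*$ is, but we have no bound on its length. Let $F_1,F_2$ be the integer matrices of the two functions as in Section 3, and put

$$M(\mu)=F_2-\mu F_1,\qquad X^*=(1,\mathbf x^*).$$

The last $n$ entries of $M(\lambda)X^*$ vanish. Since $(X^*)^TM(\lambda)X^*=0$, so does the first. Thus $X^*\in\ker M(\lambda)$. Let $r$ be the largest rank of $M(\mu)$ over all real $\mu$, and call $\mu$ *regular* if $M(\mu)$ has rank $r$.

Suppose that $\lambda$ is not regular. Then it is a rational root of an $r\times r$ minor of $M(\mu)$ that is not identically zero. This minor is a short integer polynomial in $\mu$, so $\lambda$ is short. We may therefore restrict to the flat $M(\lambda)X=\mathbf 0$. On this flat $f_2=\lambda f_1$, so the inequality $f_2\le0$ follows from the equation. We delete it and are left with at most one constraint.

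Finally, suppose that $\lambda$ is regular. Now $\lambda$ may be arbitrarily long, and we must find a short flat that does not depend on it. The flat comes from Kronecker's theory of singular pencils, of which we prove the part we need. We claim that

$$\ker M(\nu)\subseteq\ker M(\mu_0)+\dots+\ker M(\mu_r) \tag{2}$$

for every regular $\nu$ and any distinct real numbers $\mu_0,\dots,\mu_r$.

Let $W\in\ker M(\nu)$. Choose $r$ rows and $r$ columns whose minor $\Delta(\mu)$ is nonzero at $\nu$. Define $W(\mu)$ to equal $\Delta(\mu)W$ outside the chosen columns. Determine its other entries by Cramer's rule from the chosen rows of $M(\mu)W(\mu)=\mathbf 0$. The entries of $W(\mu)$ are then polynomials of degree at most $r$, and $W(\nu)=\Delta(\nu)W$.

Whenever $\Delta(\mu)\ne0$, the chosen rows span all the rows. Hence $M(\mu)W(\mu)=\mathbf 0$ identically. Lagrange interpolation writes $W(\nu)$ as a combination of $W(\mu_0),\dots,W(\mu_r)$, which proves (2).

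Next let $W\in\ker M(\mu)$ and $W'\in\ker M(\nu)$. Then

$$W^TF_2W'=\mu\,W^TF_1W'=\nu\,W^TF_1W' .$$

If $\mu\neq\nu$, it follows that $W^TF_1W'=W^TF_2W'=0$. The same conclusion holds if $\mu=\nu$ is regular, because (2) lets us expand $W'$ using only values different from $\mu$.

At most $r$ values are not regular, so we can choose distinct regular values $\mu_0,\dots,\mu_r$ among the integers $0,\dots,2r$. Let $V$ be the sum of their kernels. This subspace has a short basis, and it contains $X^*$ by (2). By the previous paragraph, both quadratic forms vanish on $V$. Restricting to the short flat $\{\mathbf x:(1,\mathbf x)\in V\}$ therefore removes both constraints, and Section 2 applies.

In every case we have found a short rational solution.

## 5 NP membership when the curvatures agree

Assume now that the pattern satisfies (b), and prepare the system as in Section 4. The constraints that are not strict are inequalities $f_i\le0$ for $i\in I$, with $f_i(\mathbf x^*)=0$. Their matrices $H_i$ are all positive semidefinite or all negative semidefinite. The argument below is a form of the facial reduction of Borwein and Wolkowicz [1981].

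For $J\subseteq I$, define

$$Y_J=\{\mathbf x: H_i\mathbf x=H_i\mathbf x^*,\ \mathbf c_i^T\mathbf x=\mathbf c_i^T\mathbf x^*\text{ for }i\in J\},\qquad E_J=\{\mathbf x:f_i(\mathbf x)=0\text{ for }i\in J\}.$$

We have

$$f_i(\mathbf x^*+\mathbf d)=\nabla f_i(\mathbf x^*)^T\mathbf d+\mathbf d^TH_i\mathbf d,$$

and this equals $\mathbf c_i^T\mathbf d$ when $H_i\mathbf d=\mathbf 0$. Hence $Y_J\subseteq E_J$. Choose $J$ maximal with $Y_J=E_J$. The empty set has this property, so such a $J$ exists.

We claim that $Y_J$ is a short flat. Only the right-hand sides of its equations are in doubt. Take the point $\boldsymbol\xi\in E_J$ supplied by (A). Since $E_J=Y_J$, the right-hand sides equal $H_i\boldsymbol\xi$ and $\mathbf c_i^T\boldsymbol\xi$. They are rational because $\mathbf x^*$ is, so by (A) they are short.

We claim next that some direction $\mathbf d$ parallel to $Y_J$ has $\nabla f_i(\mathbf x^*)^T\mathbf d<0$ for all $i\in I\setminus J$. If not, Gordan's theorem of the alternative gives a nonempty set $J'\subseteq I\setminus J$ and positive numbers $\lambda_i$ such that

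$$\sum_{i\in J'}\lambda_i\nabla f_i(\mathbf x^*)^T\mathbf d=0\qquad\text{for every $\mathbf d$ parallel to }Y_J .$$

Let $\mathbf x^*+\mathbf d$ be any point of $E_{J\cup J'}$. Then $\mathbf d$ is parallel to $Y_J$, and so

$$0=\sum_{i\in J'}\lambda_if_i(\mathbf x^*+\mathbf d)=\sum_{i\in J'}\lambda_i\,\mathbf d^TH_i\mathbf d .$$

The terms on the right have a common sign, so each is zero. Semidefiniteness gives $H_i\mathbf d=\mathbf 0$, and then $\mathbf c_i^T\mathbf d=f_i(\mathbf x^*+\mathbf d)=0$. Thus $E_{J\cup J'}=Y_{J\cup J'}$, contradicting the choice of $J$.

For small $\epsilon>0$, the point $\mathbf x^*+\epsilon\mathbf d$ lies in $Y_J$ and strictly satisfies every constraint outside $J$. We restrict to $Y_J$, make the remaining inequalities strict, and apply Section 2.

## 6 Long solutions when the pattern is not good

Consider the two convex functions

$$f_1=x_1^2+x_2^2-2,\qquad f_2=x_1^2+x_3^2-5,$$

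and let $\Gamma\subseteq\mathbb R^3$ be the curve $f_1=f_2=0$. Each of the systems

$$f_1\le0,\quad f_2\le0,\quad -f_1-f_2\le0\qquad\text{and}\qquad -f_1\le0,\quad -f_2\le0,\quad f_1+f_2\le0$$

also defines $\Gamma$. This remains true if any of the inequalities are replaced by equations.

We claim that every pattern that is not good can define $\Gamma$. This is clear if it has two equation slots. Otherwise it has at least three slots that are not strict. Regard an equation slot as accepting either a convex or a concave inequality, to be imposed as an equation. Since (b) fails, we can find two distinct slots that accept opposite curvatures. Any third slot that is not strict completes one of the two systems above. We fill the remaining slots with trivial constraints.

A rational point of $\Gamma$ gives a rational point $(s,t)=(x_1^2,\,x_1x_2x_3)$ of the elliptic curve

$$t^2=s(s-2)(s-5).$$

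We use four standard facts about this curve, for which see Silverman and Tate [1992] and Chapters VIII and X of Silverman [2009].

1. An affine rational point of finite order has integer coordinates (Nagell and Lutz).
2. If two affine rational points with $t\neq0$ differ by twice a rational point, then their values of $s$ agree up to a nonzero rational square factor. So do their values of $s-2$ and of $s-5$.
3. The real points with $s\ge5$, together with the point at infinity, form a circle group. The oval $0\le s\le2$ is the other coset of this group.
4. The number of rational points for which $s$ has at most $T$ digits is $O(T^{\rho/2})$, where $\rho$ is the rank of the curve, which is finite (Mordell and Néron).

The point $P=(1,2)$ lies on the oval, and the duplication formula gives $2P$ the first coordinate $81/16$. By fact 1, $P$ has infinite order, so $\rho\ge1$. By fact 3, the odd multiples of $P$ are dense in the oval. At $P$, the numbers $s$, $2-s$ and $5-s$ are the squares $1$, $1$ and $4$. By fact 2 they are rational squares at every odd multiple of $P$. Hence the first coordinates of the rational points of $\Gamma$ are dense in $[0,1]$.

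Fix an integer $j\ge1$. For each $i$ with $0\le i<2^j$, add to the description of $\Gamma$ the two linear inequalities

$$i\le2^jx_1\le i+1 .$$

Each of these $2^j$ systems has length $O(j)$ and has a rational solution. Suppose that each has one with at most $T$ digits. A value of $x_1$ serves at most two of the systems. We therefore obtain $2^{j-1}$ rational points of the elliptic curve with distinct values of $s$, each of $O(T)$ digits. Fact 4 gives $T=\Omega(2^{2j/\rho})$. So for at least one of the systems, every rational solution is exponentially long.

We also show that the exponent in $L^{O(k)}$ must grow linearly with $k$, even when all slots are strict. The construction compresses Khachiyan's well-known example of repeated squaring. For $p\ge2$, take variables $y_0,\dots,y_p,\alpha,\beta,\gamma$, and write $\mathbf u=(y_0,\dots,y_{p-1})$ and $\mathbf v=(y_1,\dots,y_p)$. Impose the linear conditions $y_0=1$, $y_1\ge4$, $\beta\ge0$, and the four strict inequalities

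$$\mathbf u^T\mathbf u<\alpha,\qquad\mathbf v^T\mathbf v<\gamma,\qquad\mathbf u^T\mathbf v>\beta,\qquad\alpha\gamma<\beta^2+1 .$$

For any rational $y_1\ge4$ there is a rational solution with $y_i=y_1^i$, because $\mathbf u$ and $\mathbf v$ are then parallel.

In every solution, $(\mathbf u^T\mathbf u)(\mathbf v^T\mathbf v)-(\mathbf u^T\mathbf v)^2<1$. By Lagrange's identity, the left side is the sum of the squared $2\times2$ minors of $(\mathbf u,\mathbf v)$. Hence $|y_{i+1}-y_1y_i|<1$ for $1\le i<p$. By induction $y_{i+1}\ge\sqrt{y_1}\,y_i$, and so $y_p\ge y_1^{p/2}$.

Now chain $j$ copies, equating $y_1$ in each copy with $y_p$ in the one before. The last $y_p$ is at least $4^{(p/2)^j}$. For fixed $j$ we have $L=O(p^2)$, so every rational solution has $\Omega(L^{j/2})$ digits.

We can now state our results.

**Theorem 1** *For a good pattern with $k$ slots, every system that has a rational solution has one with $L^{O(k)}$ digits. Consequently RQL is in **NP** for every fixed good pattern, and it is **NP**-complete if some slot has a label other than weak convex. In particular, it is **NP**-complete for two weak quadratic inequalities, and for one quadratic equation with one weak quadratic inequality.*

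PROOF. Sections 4 and 5 give the bound under (a) and (b), respectively. Checking a solution, and checking that a system fits the pattern, both take polynomial time. Hardness was shown in Section 1. ∎

**Theorem 2** *For every pattern that is not good, there are a constant $c>0$ and infinitely many systems, in three variables and with two linear inequalities, that have rational solutions but none with fewer than $2^{cL}$ digits. For the good pattern of $4j$ strict slots, there are infinitely many systems that have rational solutions, all of which have $\Omega(L^{j/2})$ digits.*

PROOF. These are the two constructions of this section. ∎

Theorem 2 concerns the length of rational solutions. It does not show that RQL lies outside **NP** for the patterns that are not good, since there might be certificates of another kind.

As a consequence of Theorem 1, we can allow arbitrarily many quadratic constraints when their quadratic parts are proportional. We can also dispense with the threshold on the objective function.

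**Theorem 3** *Let $q$ and $f$ be quadratic functions. Let $S$ be defined by any finite number of equations and weak or strict inequalities, each comparing a function $a_iq+\ell_i$ with zero, where $a_i$ is a number and $\ell_i$ is affine. For example, $S$ may be an intersection of halfspaces, balls, spheres and complements of balls. Assume that all data are integers.*

*(1) If a rational point of $S$ satisfies $f\le K$, for a given rational $K$, then so does one whose length is polynomial in the length of the data and of $K$.*

*(2) If $f$ attains a minimum over the rational points of $S$, then it attains it at a point whose length is polynomial in the length of the data.*

PROOF. Introduce a variable $y$ and the equation $f_1=y-q(\mathbf x)=0$. All the constraints defining $S$ become linear, so (1) follows from Theorem 1.

For (2), let $\mathbf x^*$ be a minimizer of the enlarged problem and put $K=f(\mathbf x^*)$. By (1), it suffices to show that $K$ is short. Restrict to the flat of the linear constraints active at $\mathbf x^*$.

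If now $\nabla f_1(\mathbf x^*)=\mathbf 0$, restrict further to the flat $\nabla f_1=\mathbf 0$, on which $f_1$ vanishes. If not, Section 3, applied with small boxes as the strict inequalities, shows that the rational zeros of $f_1$ are dense among its real zeros near $\mathbf x^*$. In both cases $\mathbf x^*$ is a local minimizer of $f$ on the real set $f_1=0$, and $\nabla f=\lambda\nabla f_1$ at $\mathbf x^*$ for some $\lambda$.

Write $\mathbf u=\nabla f_1(\mathbf x)$ and $\mathbf v=\nabla f(\mathbf x)$, which are affine in $\mathbf x$. Consider the seven quadratic equations

$$f_1=0,\quad\kappa=f,\quad\alpha=\mathbf u^T\mathbf u,\quad\beta=\mathbf u^T\mathbf v,\quad\gamma=\mathbf v^T\mathbf v,\quad\mu=\lambda^2,\quad\gamma-2\lambda\beta+\mu\alpha=0$$

in the variables $\mathbf x,\kappa,\alpha,\beta,\gamma,\lambda,\mu$. Given the others, the last equation says that $\mathbf v=\lambda\mathbf u$.

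Any two points in one connected component of a real algebraic set are joined within it by a continuous, piecewise smooth path. Along such a path $df=\lambda\,df_1=0$. Hence $\kappa=K$ throughout the component that comes from $\mathbf x^*$. Since $K$ is rational, (A) shows that it is short. ∎

## References

A. I. Barvinok [1993], Feasibility testing for systems of real quadratic equations, *Discrete Comput. Geom.* 10:1–13.

S. Basu, R. Pollack and M.-F. Roy [2006], *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, Berlin.

D. Bienstock [2016], A note on polynomial solvability of the CDT problem, *SIAM J. Optim.* 26:488–498.

D. Bienstock, A. Del Pia and R. Hildebrand [2023], Complexity, exactness, and rationality in polynomial optimization, *Math. Program.* 197:661–692.

J. M. Borwein and H. Wolkowicz [1981], Facial reduction for a cone-convex programming problem, *J. Austral. Math. Soc. Ser. A* 30:369–380.

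J. W. S. Cassels [1955], Bounds for the least solutions of homogeneous quadratic equations, *Proc. Cambridge Philos. Soc.* 51:262–264.

J. W. S. Cassels [1978], *Rational Quadratic Forms*, Academic Press, London.

A. Del Pia, S. S. Dey and M. Molinaro [2017], Mixed-integer quadratic programming is in NP, *Math. Program.* 162:225–240.

J. Edmonds [1967], Systems of distinct representatives and linear algebra, *J. Res. Nat. Bur. Standards Ser. B* 71:241–245.

L. Fukshansky [2004], Small zeros of quadratic forms with linear conditions, *J. Number Theory* 108:29–43.

D. Grigoriev and D. V. Pasechnik [2005], Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity* 14:20–52.

D. W. Masser [1998], How to solve a quadratic equation in rationals, *Bull. London Math. Soc.* 30:24–28.

M. Safey El Din and L. Zhi [2010], Computing rational points in convex semialgebraic sets and sum of squares decompositions, *SIAM J. Optim.* 20:2876–2889.

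S. Sahni [1974], Computationally related problems, *SIAM J. Comput.* 3:262–279.

J. H. Silverman [2009], *The Arithmetic of Elliptic Curves*, 2nd edition, Springer, New York.

J. H. Silverman and J. Tate [1992], *Rational Points on Elliptic Curves*, Springer, New York.

S. A. Vavasis [1990], Quadratic programming is in NP, Technical Report 90-1099, Department of Computer Science, Cornell University; also *Inform. Process. Lett.* 36:73–77.
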